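# Simultaneous Inference without Identification for High-Dimensional Confounded Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple testing in the confounded linear model when the only structure imposed on the idiosyncratic covariance is that it is well conditioned. The regression coefficients are then not identified, and every valid marginal p-value can be powerless. We show that discovery with false discovery rate (FDR) control remains possible, and we determine its limit. The unidentified bias lies in a Euclidean ball whose radius has a sharp, estimable form. Using this ball, we construct a polynomial-time procedure that controls the FDR uniformly, with no bound on the effect of the confounders on the response. It attains the detection boundary of the unconfounded model whenever the total energy of the signals dominates the squared radius. When the two are comparable, we compute, for isotropic idiosyncratic errors, the exact largest power compatible with control of the false discovery proportion. The procedure attains this value. It uses randomization, and no rule that rejects an initial segment of the true ranking can match it in general.

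## 1 Introduction

Unrecorded variables such as ancestry or laboratory batch often act on a response and on many of its candidate predictors at once. A standard description is
$$Y=X\beta+H\phi+\xi,\qquad X=H\Psi+E,\tag{1}$$
where $Y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$ are observed, $H\in\mathbb R^{n\times q}$ is hidden, and $\beta$ is sparse. The goal is to test
$$\mathcal H_{0,j}:\beta_j=0,\qquad j=1,\dots,p.\tag{2}$$

Sun, Ma and Xia (2022) proved FDR control for (2). They assume pervasive factors and a well-conditioned covariance $\Sigma_E$ for the rows of $E$. They also assume that $n\lesssim p$ and that $\Sigma_E^{-1}$ is sparse. We ask what can be discovered if only the conditioning of $\Sigma_E$ is restricted, as in the approximate factor model of Chamberlain and Rothschild (1983).

The answer depends on two numbers,
$$\rho=\|\Psi^+\phi\|_2,\qquad w=\frac{\kappa-1}{2\sqrt\kappa},$$
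where $\Psi^+$ is the pseudoinverse and $\kappa$ bounds the condition number of $\Sigma_E$. Suppose there are $k$ signals of size $a$, the errors happen to be standard normal, and the target level is $\alpha$. Valid marginal p-values are powerless when $a<w\rho$. In contrast, when the two terms below have the same order, the sharp boundary for simultaneous inference is
$$a^*=\max\left\{\sqrt{\frac{2\log(p/k)}{n}},\ \frac{w\rho}{\sqrt{\alpha k}}\right\}.\tag{3}$$
Confounding can explain away any one signal, but it cannot explain away many at once.

### 1.1 Connections to Existing Works

Ćevid, Bühlmann and Meinshausen (2020) estimate $\beta$ after a spectral transformation. They bound the Euclidean norm of the confounding bias in terms of $\kappa$ and the factor strength. Guo, Ćevid and Bühlmann (2022) construct confidence intervals when a column of $\Sigma_E^{-1}$ is sparse and the smallest squared singular value of $\Psi$ is much larger than $qn\log p$. In that work and in Sun et al. (2022), the assumptions make the bias of each tested coordinate negligible.

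D'Amour (2019) showed that a factor structure need not identify the effects of multiple causes, in response to Wang and Blei (2019). Zheng, D'Amour and Franks (2021) describe regions of compatible effects. In matched studies, Fogarty and Small (2016) gain power from the fact that several tests share one confounder. We are not aware of an earlier characterization of optimal FDR-type power under non-identification in (1).

Without confounding, Javanmard and Javadi (2019) attain the first term in (3). Abraham, Castillo and Roquain (2024) give the sharp boundary in the sequence model. Recent work on the Benjamini–Hochberg (BH) procedure under Gaussian dependence (Dobriban, 2026; Wei, 2026) assumes correctly centered null statistics.

### 1.2 Challenges of Non-Identification

In our setting two parameters can generate exactly the same data while disagreeing on which hypotheses are true. No debiasing method can center the null statistics under both. One must bound the biases jointly, learn the bound from the data, and protect against every set of nulls that the bound permits. Reaching (3) requires that none of these steps lose a constant factor.

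### 1.3 Our Contributions

Theorem 1 shows that $w\rho$ is the sharp radius of non-identification. Theorem 2 gives uniform FDR control. It allows $n\gg p$, dense $\Sigma_E^{-1}$, factors far weaker than pervasive, and arbitrary $\phi$. Theorem 3 gives full power at the unconfounded boundary, including where no marginal test has power. Theorem 4 gives the exact optimal power for an arbitrary bounded profile of signal sizes.

The results are first-order asymptotic and assume Gaussian data. The exact optimum is established at $\Sigma_E=I$, for every admissible loading matrix. Tuning exponents are chosen for convenience of proof, and we report no numerical experiments.

### 1.4 Outline of the Paper

Section 2 describes the model and the algorithm. Section 3 constructs a confidence ball. Section 4 treats multiple testing. Proofs are in the Appendix.

## 2 Model and Algorithm

Write $\|\cdot\|$ for the Euclidean or operator norm, $|\cdot|_\infty$ for the largest absolute entry, $\Lambda_i$ for the $i$-th largest singular value, and $e_j$ for the coordinate vectors. Put
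$$S_0=\operatorname{supp}(\beta),\quad k=|S_0|,\quad L=\log(p/k),\quad \ell=\sqrt{\log (p)/n}.$$

### 2.1 Model Description

The rows of $H$, $E$ and $\xi$ are mutually independent, with laws $N(0,I_q)$, $N(0,\Sigma_E)$ and $N(0,\sigma^2)$. Let $\Sigma=\Psi^\top\Psi+\Sigma_E$. Fix $q\ge1$, $\kappa>1$, $C_0\ge2\kappa$ and $\alpha\in(0,1)$. The quantities $p$, $s\ge1$ and $\lambda$ depend on $n$.

**Assumption 1.** $\Lambda_1(\Sigma_E)\le\kappa\Lambda_p(\Sigma_E)$. The eigenvalues of $\Sigma_E$, and $\sigma$, lie in $[1/C_0,C_0]$.

**Assumption 2.** $\max_j\Sigma_{jj}\le C_0$, $\Lambda_q(\Sigma)\ge\lambda$, and $k\le s$.

**Assumption 3.** $s\le p^{1-1/C_0}$, and for some sequence $\nu\to0$,
$$\max\left\{\frac{s^2\log p}{n},\ \frac{s}{\lambda},\ \frac{p}{n\lambda},\ \frac1{\log p}\right\}\le\nu .$$

Assumption 3 is in force throughout. Let $\mathcal P$ be the set of parameters satisfying Assumptions 1 and 2. There is no restriction on $\phi$. Let $V\in\mathbb R^{p\times q}$ be an orthonormal basis of the row space of $\Psi$, and let $\theta$ be the population regression coefficient of $Y$ on $X$.

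**Theorem 1 (Radius of non-identification).**

(a) Uniformly over $\mathcal P$, $\ \|\theta-\beta-\Psi^+\phi\|\le\{w+o(1)\}\rho$.

(b) Fix $c\in(0,1)$ and let $n$ be large. Take a parameter in $\mathcal P$ with $\Sigma_E=I$, $\sigma=1$ and $\rho\le1/(2+2w)$. Suppose that
$$|S_0\cup\operatorname{supp}(\delta)|\le s,\qquad \|\delta\|\le(1-c)w\rho .$$
Then some parameter in $\mathcal P$ has coefficient vector $\beta-\delta$ and exactly the same law of $(X,Y)$.

The constant $w$ comes from Wielandt's inequality (Horn and Johnson, 2013). The vector $\Psi^+\phi$ is spread over many coordinates and can be estimated. The remaining bias can be concentrated on any few.

**Corollary 1.** Consider a parameter as in Theorem 1(b).

(a) Suppose $|\beta|_\infty\le(1-c)w\rho$. Let $P_j$ be any p-value for $\mathcal H_{0,j}$ that is valid over $\mathcal P$. Then $\mathbb P(P_j\le\alpha)\le\alpha$ for every $j$.

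(b) Suppose $\|\beta\|\le(1-c)w\rho$. Any procedure with FDR at most $\alpha$ over $\mathcal P$ rejects nothing with probability at least $1-\alpha$.

These follow by taking $\delta=\beta_je_j$ and $\delta=\beta$. Part (a) bounds by $\alpha$ the power of BH, Benjamini–Yekutieli and e-BH applied to marginally valid inputs.

**Remark 1.** Take pervasive factors, $n\asymp p$, and $\|\phi\|^2$ a large multiple of $\log p$. This scaling is allowed by Sun et al. (2022). Any procedure that reliably detects an isolated coefficient of a given multiple of $\ell$ then has FDR tending to one at an equivalent parameter with $\beta=0$. Sparsity of $\Sigma_E^{-1}$ is therefore an identifying assumption in their theory.

### 2.2 Outline of the Algorithm

Set $\epsilon=\nu^{1/20}$. Split the rows into parts 0, 1 and 2, of sizes $n_0=\lceil\epsilon n\rceil$, $n_1=n-2n_0$ and $n_0$.

> **Algorithm 1.** Input: $X,Y,\alpha,q,\kappa,C_0,s,\epsilon$.
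>
> 1. **Decorrelating.** Estimate the loading space on part 0.
> 2. **Debiasing and screening.** Select a candidate set $\mathcal C$ on part 1.
> 3. **Bounding the bias.** On part 2, compute a confidence ball for $\beta_{\mathcal C}$, with center $x$ and radius $R$.
> 4. **Simultaneous inference.** Apply Algorithm 2 to $(x,R)$.
>
> If $\mathcal C$ is empty or a step fails, reject nothing.

The split follows the screen-and-clean scheme of Wasserman and Roeder (2009). In each step, $X,Y,H,E,\xi$ denote the rows of the relevant part.

## 3 Construction of the Confidence Ball

### 3.1 Step 1: Decorrelating

Let $\widehat V$ hold the top $q$ right singular vectors of $X$, and put $\widehat\zeta=\max_j\|\widehat V^\top e_j\|$. On the other two parts, $X\widehat V$ serves as a proxy for $H$, as in Fan and Liao (2022). For the analysis, define $b_0=\widehat V(\Psi\widehat V)^{-1}\phi$. Since $\Psi b_0=\phi$,
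$$Y=X(\beta+b_0)+\xi-Eb_0 .\tag{4}$$

### 3.2 Step 2: Debiasing and Screening

Put $\mu=\ell/\epsilon$. Choose $W\in\mathbb R^{n_1\times p}$ and a symmetric matrix $M$ to minimize $\widehat\omega=\max_j\|W_{\cdot j}\|^2/n_1$ subject to
$$\Big|\frac{W^\top X}{n_1}-I\Big|_\infty\le\mu,\qquad \frac{W^\top X\widehat V}{n_1}=\widehat V,\qquad \frac{W^\top W}{n_1}\preceq C_0I+M,\qquad |M|_\infty\le\mu.\tag{5}$$
This is a semidefinite program. Its first constraint is that of Javanmard and Montanari (2014). The others limit the joint effect of confounding.

Let $\mathsf D(v)=v+W^\top(Y-Xv)/n_1$. Start from $\beta^{(0)}=0$, and obtain $\beta^{(i+1)}$ by keeping the $s$ largest entries of $\mathsf D(\beta^{(i)})$ in absolute value (Blumensath and Davies, 2009). Let $\widehat\beta$ be iterate number $\lceil\log_2(n+n\|\beta^{(1)}\|)\rceil$. Define
$$\widetilde\beta=\mathsf D(\widehat\beta),\qquad \widehat\sigma=\min_y\frac{\|Y-X\widehat\beta-X\widehat Vy\|}{\sqrt{n_1}},\qquad t_i=(1+\epsilon)\widehat\sigma\sqrt{\frac{2\widehat\omega\log(p/i)}{n_1}} .$$
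Let $m$ be the largest $i\le2s$ such that at least $i$ coordinates satisfy $|\widetilde\beta_j|\ge t_i$, with $m=0$ if there is none. The set $\mathcal C$ consists of the $m$ coordinates with largest $|\widetilde\beta_j|$.

### 3.3 Step 3: Bounding the Bias

For $J\subseteq\{1,\dots,p\}$, let $\mathcal U_J$ be the span of the columns of $\widehat V$ and $\{e_j:j\in J\}$. Put
$$\mathsf P_J(y)=\arg\min_{u\in\mathcal U_J}\|y-Xu\|.$$
Let $Q$ be the matrix whose columns are $\{e_j:j\in\mathcal C\}$ and the columns of $\widehat V$. Start from $J=\mathcal C$. While some $l$ satisfies
$$\|Q^\top\{e_l-\mathsf P_J(X_{\cdot l})\}\|>\tau:=\epsilon^2\sqrt m/s,$$
add $l$ to $J$. The step fails if $|J|$ exceeds $d=s^2/\epsilon^5$. This is a greedy version of double selection (Belloni, Chernozhukov and Hansen, 2014). With the final $J$, set $\widehat u=\mathsf P_J(Y-X\widehat\beta)$ and
$$x=(\widehat\beta+\widehat u)_{\mathcal C},\qquad R=(w+\epsilon)\|\widehat V^\top\widehat u\|+\epsilon\sqrt m\,\ell+\epsilon^{-1}\widehat\zeta s\ell .\tag{6}$$

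### 3.4 Theoretical Properties

Below, "w.h.p." means with probability tending to one, uniformly over $\mathcal P$. Let $\bar\omega=\max_j(\Sigma_E^{-1})_{jj}$.

**Proposition 1.** W.h.p.,
$$\|(I-VV^\top)\widehat V\|\lesssim\epsilon^9,\qquad \widehat\zeta+\|(\Psi\widehat V)^{-1}\|\lesssim\lambda^{-1/2},\qquad \|b_0\|=\{1+O(\epsilon^9)\}\rho .$$

**Proposition 2.** W.h.p., (5) is feasible, $1\lesssim\widehat\omega\le\bar\omega+O(\ell)$, and $\|\widehat\beta-\beta\|_1\lesssim s\ell+\sqrt s\,\rho$.

**Proposition 3.** Let $w_0\le w$ be the value of $w$ at the actual condition number of $\Sigma_E$. W.h.p., either $\mathcal C$ is empty, or Step 3 succeeds and
$$\|x-\beta_{\mathcal C}\|\le w_0\rho+O\{\epsilon^2(\rho+\sqrt m\,\ell)\},$$
$$\big|\,\|\widehat V^\top\widehat u\|-\rho\,\big|\lesssim\epsilon^2(\rho+\sqrt m\,\ell)+\widehat\zeta s\ell .$$
In particular, $\|x-\beta_{\mathcal C}\|\le R$.

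### 3.5 Comparisons of the Methods

Sun et al. (2022) project out the principal components and discard the fitted coefficients. Here those coefficients estimate $\rho$, so the user supplies no bound on $\phi$. Coordinatewise debiasing also adjusts each target differently. Step 3 uses one regression for all candidates, which is what yields the sharp constant $w$.

## 4 Simultaneous Inference

### 4.1 Data-Driven Multiple Testing Procedure

If the ball covers $\beta_{\mathcal C}$, the set $N$ of null candidates satisfies $\|x_N\|\le R$. The following rule protects against all such sets.

> **Algorithm 2.** Put $\chi_j=x_j^2/R^2$.
>
> 1. Maximize $r=\sum_j\pi_j$ over $\pi\in[0,1]^{\mathcal C}$ and $t\ge0$, subject to
> $$t+\sum_j(\pi_j-t\chi_j)_+\le\alpha r.\tag{7}$$
> 2. If $r<1$, reject nothing. Otherwise draw a set $\widehat S$ of exactly $\lfloor r\rfloor$ candidates, with inclusion probabilities $\pi_j\lfloor r\rfloor/r$ and pairwise nonpositively correlated inclusion indicators. Report the sign of $x_j$ for $j\in\widehat S$.

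The first step is a linear program. A linear-time sampler with the stated properties exists for any probabilities with integer sum (Srinivasan, 2001).

On the coverage event, the $m\chi_j$ behave as compound e-values (Ignatiadis, Wang and Ramdas, 2024; see also Armstrong, 2022). Probabilities of the form $\min(1,t\chi_j)$ resemble the stochastic rounding that Xu and Ramdas (2023) use to improve the e-BH procedure of Wang and Ramdas (2022).

**Proposition 4.** Let $(\pi,r)$ be optimal in Algorithm 2.

(a) If $\|x_N\|\le R$, then $\sum_{j\in N}\pi_j\le\alpha r$.

(b) For integer $h$, let $\mathcal T(h)$ be the sum of all but the $h$ largest $\chi_j$, and interpolate linearly. Then $r$ is the largest number in $[0,m]$ such that
$$h+\alpha r\max\{1,\mathcal T(h)\}\ge r\quad\text{for all }h\in[0,m].$$

(c) If $|x_j|\ge a>0$ on a set $G$, then $\sum_{j\in G}(1-\pi_j)\le R^2/(\alpha a^2)$.

### 4.2 FDP and FDR Control

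Let $\mathrm{FD}$ count the false discoveries. For our procedure, we include discoveries with the wrong sign. Put $\mathrm{FDP}=\mathrm{FD}/\max(1,|\widehat S|)$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$.

**Theorem 2.** Algorithm 1 satisfies $\sup_{\mathcal P}\mathrm{FDR}\le\alpha+o(1)$. Moreover, uniformly in $t>0$,
$$\sup_{\mathcal P}\mathbb P\big(\mathrm{FD}>\alpha|\widehat S|+t|\widehat S|^{1/2}\big)\le\frac1{4t^2}+o(1).$$

### 4.3 Power Analysis

Let $\mathrm{Power}=\mathbb E|\widehat S\cap S_0|/k$. We consider sequences of parameters with
$$k\to\infty,\qquad s\rho^2=O(\nu),\qquad s^2=O(\nu\lambda k).\tag{8}$$
The second condition holds if $\|\phi\|=O(1)$ or $\rho^2=O(s\ell^2)$. The third holds if $k\asymp s$, and it permits $k\ll s$ when the factors are strong enough.

**Theorem 3 (Oracle power).** Take any sequence in $\mathcal P$ satisfying (8), and let $a=\min_{j\in S_0}|\beta_j|$. Suppose that, for some fixed $c>0$,
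$$a\ge(1+c)\sigma\sqrt{2\bar\omega L/n},\qquad \rho=o(\sqrt k\,a).$$
Then Algorithm 1 has $\mathrm{Power}\to1$.

For example, let the factors be pervasive, $\|\phi\|\asymp1$ and $a\asymp\ell$, so that $\rho^2\asymp1/p$. Marginal p-values become powerless when $n\gg p\log p$. Algorithm 1 keeps full power as long as $n\ll kp\log p$. For weaker factors and bounded $\phi$, the condition on $\rho$ holds when $\lambda\gg n/(k\log p)$.

We now determine the optimum when signal and confounding are comparable. Fix a bounded, nonincreasing, positive function $f$ on $(0,1]$ such that $\{f=1\}$ has measure zero. Put
$$u_0=\operatorname{Leb}\{f>1\},\qquad \mathcal E(h)=\int_h^{u_0}f(u)^2\,du .$$
Fix $B>0$ with $B\ne\alpha\mathcal E(0)$, and a sequence $k\to\infty$ with $k\le s$ and $s^2=O(\nu\lambda k)$. A sequence in $\mathcal P$ is *critical* if $\Sigma_E=I$, $\sigma=1$, the nonzero coefficients have absolute values $f(i/k)\sqrt{2L/n}$ for $1\le i\le k$, and
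$$w^2\rho^2=\{B+o(1)\}\,2kL/n .$$
Define
$$\Pi=\max\Big\{r\in[0,u_0]:\ h+\alpha r\max\{1,\mathcal E(h)/B\}\ge r\ \text{ for all }h\in[0,u_0]\Big\}.$$

Call a procedure *FDP-valid* if, for every $c>0$,
$$\sup_{\mathcal P}\mathbb P\{\mathrm{FD}>(\alpha+c)|\widehat S|+ck\}\to0,$$
where $k$ is the sequence just fixed. This includes every procedure with $\mathrm{FDP}\le\alpha+o_P(1)$ uniformly over $\mathcal P$. By Theorem 2, it includes Algorithm 1.

**Theorem 4 (Exact optimal power).**

(a) Along every critical sequence, Algorithm 1 has $\liminf\mathrm{Power}\ge\Pi$.

(b) For every FDP-valid procedure, and every sequence of loading matrices satisfying Assumption 2 with $\Sigma_E=I$, there is a critical sequence with those loadings along which $\limsup\mathrm{Power}\le\Pi$.

Thus $\Pi>0$ exactly when $\alpha\mathcal E(0)>B$: the total energy of the detectable signals must exceed $w^2\rho^2/\alpha$. For constant $f$, the power jumps from zero to one at (3).

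**Remark 2.** Let $f$ be strictly decreasing and $u_0>0$. There is then a nonempty range
$$\max_{r\le u_0}\int_{(1-\alpha)r}^{r}f^2<B<\alpha\mathcal E(0).$$
In this range $\Pi>0$. Yet in any initial segment of the true ranking of the detectable signals, of length proportional to $k$, Theorem 1 can turn more than a fraction $\alpha$ into nulls. Randomization succeeds because the null set is fixed before $\widehat S$ is drawn.

**Remark 3.** Theorem 4(b) concerns the FDP. Under a constraint on its expectation alone, a procedure can obtain power $\alpha$ by rejecting everything with probability $\alpha$. Corollary 1(b) applies to that weaker criterion.

## Appendix: Proofs

Implicit constants depend only on the fixed quantities, and $n$ is large. Assumption 3 gives
$$s\ell\le\epsilon^{10},\qquad s\mu\le\epsilon^9,\qquad s/\lambda\le\epsilon^{20},\qquad \log p\ge\epsilon^{-20}.$$
Also $L\asymp\log p$, $\Lambda_q(\Psi)^2\ge\lambda/2$, and $\max_j\|V^\top e_j\|\lesssim\lambda^{-1/2}$.

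We use two standard Gaussian bounds (see Vershynin, 2018). First, an $n\times d$ standard Gaussian matrix has singular values in $\sqrt n\pm(\sqrt d+t)$ with probability at least $1-2e^{-t^2/2}$. Second, for $p^{O(1)}$ centered jointly Gaussian pairs observed $n'\gg\log p$ times, every sample cross moment is w.h.p. within $O(\sqrt{\log (p)/n'})$ times the product of the standard deviations of its mean. Each part of the sample is analyzed conditionally on the earlier parts.

### A.1 Proof of Proposition 1

W.h.p., $\Lambda_q(H)\ge\sqrt{n_0}/2$, $\|E\|^2\lesssim n_0+p\lesssim\epsilon^{19}n_0\lambda$, and $\max_j\|X_{\cdot j}\|^2\lesssim n_0$. Hence $\Lambda_q(X)\gtrsim\sqrt{n_0\lambda}$.

The singular value decomposition gives $\widehat V=X^\top\widehat U\widehat D^{-1}$. Therefore
$$\widehat\zeta\le\frac{\max_j\|X_{\cdot j}\|}{\Lambda_q(X)},\qquad \|(I-VV^\top)\widehat V\|\le\frac{\|E\|}{\Lambda_q(X)} .$$
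The other claims follow from $\Psi\widehat V=(\Psi V)(V^\top\widehat V)$ and $\rho=\|(\Psi V)^{-1}\phi\|$. ∎

### A.2 Proof of Proposition 2

Let $\Omega=\Sigma^{-1}\preceq\Sigma_E^{-1}$ and $A=X\widehat V$. Consider
$$W^\circ=X\Omega-\Xi,\qquad \Xi=A(A^\top A)^{-1}(A^\top X\Omega-n_1\widehat V^\top).$$
It satisfies the equality in (5). Note that $n_1\widehat V^\top=\mathbb E(A^\top X\Omega)$. Standardizing $A$ by its population covariance leaves $\Xi$ unchanged, so the two Gaussian bounds give $\max_j\|\Xi_{\cdot j}\|\lesssim\sqrt{\log p}$ w.h.p. Consequently
$$|W^{\circ\top}X/n_1-I|_\infty+|W^{\circ\top}W^\circ/n_1-\Omega|_\infty\lesssim\ell .$$
This proves feasibility and the upper bound on $\widehat\omega$. The lower bound follows from $W_{\cdot j}^\top X_{\cdot j}/n_1\ge1-\mu$.

For the optimizer $W$, equations (4) and (5) give
$$\mathsf D(v)-\beta=(W^\top X/n_1-I)(\beta-v)+z+g,\tag{9}$$
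where
$$z=W^\top\xi/n_1,\qquad g=b_0-W^\top Eb_0/n_1 .$$
Given $(H,E)$, each $z_j$ is centered Gaussian with variance at most $\sigma^2\widehat\omega/n_1$. Hence $|z|_\infty\lesssim\ell$ w.h.p. By (5), $\|W_{\cdot S}\|^2/n_1\le C_0+\mu|S|$. Also $\|Eb_0\|\lesssim\sqrt{n_1}\rho$ w.h.p. Therefore
$$\max_{|S|\le s/\epsilon^4}\|g_S\|\lesssim\rho .\tag{10}$$

Let $S=S_0\cup\operatorname{supp}(\beta^{(i+1)})$. The iterate $\beta^{(i+1)}$ is a best $s$-sparse approximation of $\mathsf D(\beta^{(i)})_S$. Thus
$$\|\beta^{(i+1)}-\beta\|\le2\|\{\mathsf D(\beta^{(i)})-\beta\}_S\|\le4s\mu\|\beta^{(i)}-\beta\|+O(\sqrt s\,\ell+\rho).$$
Here $4s\mu\le1/2$. The case $i=0$ yields $\|\beta\|\le2\|\beta^{(1)}\|+O(\sqrt s\,\ell+\rho)$. The prescribed number of iterations therefore gives $\|\widehat\beta-\beta\|\lesssim\sqrt s\,\ell+\rho$. This difference has at most $2s$ nonzero entries, which proves the last claim. ∎

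### A.3 Proof of Proposition 3

Apply the singular value bound and a union bound over all $J$ with $|J|\le d+1$. Since $d\log (p)/n_0\le\epsilon^{14}$, w.h.p.
$$\left|\frac{\langle Hy+Eu,Hy'+Eu'\rangle}{n_0}-y^\top y'-u^\top\Sigma_Eu'\right|\lesssim\epsilon^7\|(y,u)\|\,\|(y',u')\|\tag{11}$$
for all such $J$, all $y,y'\in\mathbb R^q$ and all $u,u'\in\mathcal U_J$. In particular,
$$\|Xu\|^2/n_0\gtrsim\|\Psi u\|^2+\|u\|^2\ \text{ on }\mathcal U_J,\qquad \max_l\|X_{\cdot l}\|^2\lesssim n_0 .$$

*Termination.* Take a basis $(u_i)$ of $\mathcal U_J$ that is orthonormal for the inner product $\langle Xu,Xu'\rangle/n_0$. Put $\mathcal I(J)=\sum_i\|Q^\top u_i\|^2$. Each unit column $v$ of $Q$ contributes
$$\max_{u\in\mathcal U_J}\frac{n_0(v^\top u)^2}{\|Xu\|^2}\lesssim1,$$
so $\mathcal I(J)\lesssim m$. Adding $l$ adjoins the orthogonal direction $e_l-\mathsf P_J(X_{\cdot l})$, whose squared length in this inner product is $O(1)$. Thus $\mathcal I$ increases by at least a constant times $\tau^2$. There are $O(m/\tau^2)=O(s^2/\epsilon^4)$ additions, so the step succeeds.

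*Omitted signals and noise.* Put
$$\Delta=\beta-\widehat\beta,\qquad \eta=-\mathsf P_J(Eb_0),\qquad \mathsf r=\mathsf P_J(X\Delta)-\Delta+\mathsf P_J(\xi).$$
Since $b_0\in\mathcal U_J$, equation (4) gives
$$\widehat u=\Delta+b_0+\eta+\mathsf r .\tag{12}$$
The stopping rule implies $\|Q^\top\{\mathsf P_J(X\Delta)-\Delta\}\|\le\tau\|\Delta\|_1$. The set $J$ does not depend on the noise of part 2, so $\|Q^\top\mathsf P_J(\xi)\|^2$ has conditional mean $\sigma^2\mathcal I(J)/n_0\lesssim m/(\epsilon n)$. Proposition 2 and Markov's inequality give, w.h.p.,
$$\|Q^\top\mathsf r\|\lesssim\epsilon^2(\sqrt m\,\ell+\rho).\tag{13}$$

*Confounding.* If $\rho=0$ then $\eta=0$, so assume $\rho>0$. The normal equations imply
$$\|X\eta\|\le\|Eb_0\|,\qquad \langle X\eta,X\eta+Eb_0\rangle=0 .$$
The first relation and (11) give $\|\Psi\eta\|+\|\eta\|\lesssim\rho$. Hence $\|V^\top\eta\|\lesssim\rho/\sqrt\lambda$, and Proposition 1 gives
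$$\|\widehat V^\top\eta\|\lesssim\epsilon^9\rho,\qquad |\eta^\top b_0|\lesssim\epsilon^9\rho^2 .\tag{14}$$
The second relation and (11) give $\eta^\top\Sigma_E(\eta+b_0)\le O(\epsilon^7\rho^2)$.

Let $\kappa_0$ be the condition number of $\Sigma_E$. Then $\Sigma_E$ is a scalar multiple of a matrix within operator distance $\gamma_0=(\kappa_0-1)/(\kappa_0+1)$ of $I$. Therefore
$$\eta^\top(\eta+b_0)\le\gamma_0\|\eta\|\|\eta+b_0\|+O(\epsilon^7\rho^2).$$
With $t=\|\eta\|/\|b_0\|$, this and (14) yield
$$t\big(t-\gamma_0\sqrt{1+t^2}\big)\le O(\epsilon^7).$$
The expression in parentheses vanishes at $\gamma_0/\sqrt{1-\gamma_0^2}=w_0$, and its derivative is at least $1-\gamma_0$. Thus
$$\|\eta\|\le\{w_0+O(\epsilon^3)\}\rho .\tag{15}$$

Finally,
$$\|(b_0)_{\mathcal C}\|\le\sqrt m\,\widehat\zeta\|b_0\|\lesssim\epsilon^{10}\rho,\qquad \|\widehat V^\top\Delta\|\le\widehat\zeta\|\Delta\|_1\lesssim\widehat\zeta s\ell+\epsilon^{10}\rho .$$
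Combining these with (12)–(15) proves both bounds. The slack terms in (6) dominate the remainders, which proves coverage. ∎

### A.4 Proof of Theorem 1

For (a), repeat the derivation of (15) with population inner products, $\widehat V=V$, $b_0=\Psi^+\phi$ and $\mathcal U_J=\mathbb R^p$. In that case $\theta=\beta+b_0+\eta$.

For (b), assume $\rho>0$, since otherwise $\delta=0$. Given $X$, each response is Gaussian, with coefficient vector $\beta+b$ and variance $\varsigma^2$, where
$$b=\Sigma^{-1}\Psi^\top\phi,\qquad \varsigma^2=1+\phi^\top(I+\Psi\Psi^\top)^{-1}\phi\in[1,1+\rho^2].$$
The vector $b$ lies in the range of $V$, and $(1-1/\lambda)\rho\le\|b\|\le\rho$.

Put $b'=b+\delta$, $\mathsf u=b/\|b\|$ and $\mathsf u'=b'/\|b'\|$. Sparsity of $\delta$ gives $\|V^\top\delta\|=o(\rho)$. The angle $\varphi$ between $\mathsf u$ and $\mathsf u'$ therefore satisfies $\tan\varphi\le(1-c)w+o(1)$.

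Let $V_1$ be an orthonormal basis of the orthogonal complement of $\mathsf u$ in the range of $V$, and put $\Gamma=[V_1,\mathsf u']$. Define new confounders and a new response by
$$H^\circ=X\Gamma+Z,\qquad Y'=X(\beta-\delta)+\|b'\|H^\circ_{\cdot q}+\xi' .$$
Here $Z$ is standard Gaussian and $\xi'$ has entries $N(0,\varsigma^2-\|b'\|^2)$, independently of each other and of $X$. Since $\|b'\|\le1/2$, this variance is admissible. We have
$$Y'=X(\beta+b)+\|b'\|Z_{\cdot q}+\xi',$$
so $(X,Y')$ has the same law as $(X,Y)$.

Standardize $H^\circ$ and regress $X$ on it. This gives a model of the form (1), with independent Gaussian residual $E'$ and
$$\Sigma_{E'}^{-1}=\Sigma^{-1}+\Gamma\Gamma^\top=I-\mathsf u\mathsf u^\top+\mathsf u'\mathsf u'^\top+O(1/\lambda)$$
in operator norm. Its extreme eigenvalues are $1\pm\sin\varphi+o(1)$. A tangent of $w$ corresponds to a sine of $(\kappa-1)/(\kappa+1)$. Hence the condition number is at most $\kappa$, and Assumption 1 holds. Assumption 2 holds because $\Sigma$ is unchanged and $\beta-\delta$ is $s$-sparse. ∎

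### A.5 Proofs of Proposition 4 and Theorem 2

For (a), sum the inequality $\pi_j\le t\chi_j+(\pi_j-t\chi_j)_+$ over $N$ and use (7).

For (b), put
$$F(t)=\sum_j\min(1,t\chi_j)=\min_{0\le h\le m}\{h+t\mathcal T(h)\}.$$
Among vectors $\pi$ with total $r\le m$, the minimum of $\sum_j(\pi_j-t\chi_j)_+$ is $\{r-F(t)\}_+$. Thus $r$ is feasible exactly when
$$\max_{0\le t\le\alpha r}\ \min_{0\le h\le m}\big[h+t\{\mathcal T(h)-1\}\big]\ge(1-\alpha)r .$$
The bracket is convex in $h$ and linear in $t$. By the minimax theorem, the left side equals $\min_h[h+\alpha r\{\mathcal T(h)-1\}_+]$. This is the stated condition.

For (c), raise $\pi_j$ to one on $G$ and increase $t$ by $R^2/a^2$. The left side of (7) grows by at most $R^2/a^2$, and the right side grows by $\alpha\sum_{j\in G}(1-\pi_j)$. If (c) failed, this would be a better feasible point.

To prove Theorem 2, let $N$ contain the candidates that are null or whose estimated sign is wrong. On the coverage event of Proposition 3, $\|x_N\|\le\|x-\beta_{\mathcal C}\|\le R$. Given the data, $|\widehat S|$ is fixed. By (a), $\mathrm{FD}$ has conditional mean at most $\alpha|\widehat S|$, and its conditional variance is at most $|\widehat S|/4$. Both claims follow. ∎

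### A.6 Proof of Theorem 3

**Lemma 1.** Assume (8). Let $a\gtrsim\ell$, and suppose that $\max_{|S|\le s/\epsilon^4}\|g_S\|^2=o_P(ka^2)$. Put $k'=ka^2/\ell^2$.

(a) $|\mathcal C\setminus S_0|=o_P(k')$.

(b) Suppose $K\subseteq S_0$, $|K|\gtrsim k$, and $|\beta_j|\ge\max\{a,(1+c)\sigma\sqrt{2\bar\omega L/n}\}$ on $K$ for a fixed $c>0$. Then $|K\setminus\mathcal C|=o_P(k)$.

*Proof.* By (8) and Proposition 2, $\|\widehat\beta-\beta\|_1\lesssim\epsilon^{10}$. Equations (4) and (9) then give, w.h.p.,
$$|\widehat\sigma-\sigma|\lesssim\epsilon^{10},\qquad |\widetilde\beta-\beta-z-g|_\infty\lesssim\epsilon^9\ell .$$
In particular, $t_i\asymp\ell$ for $i\le2s$. By passing to subsequences, assume either $k'/s\to\infty$ or $k'=O(s)$. In the first case, (a) follows from $m\le2s$.

In the second case, let $\mathcal G=\{j:|g_j|>\epsilon^2\ell\}$. The hypothesis gives $|\mathcal G|=o_P(k'/\epsilon^4)$. This set does not depend on $\xi$, so $\|(z+g)_{\mathcal G}\|^2=o_P(k'\ell^2)$. Only $o_P(k')$ null coordinates in $\mathcal G$ can therefore have $|\widetilde\beta_j|\ge t_{2s}$.

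A null coordinate outside $\mathcal G$ with $|\widetilde\beta_j|\ge t_i$ must satisfy
$$|z_j|\ge(1+\epsilon/2)\sigma\sqrt{2\widehat\omega\log(p/i)/n_1}.$$
The expected number of coordinates satisfying this inequality is at most $2i(i/p)^\epsilon$. Apply Markov's inequality at the dyadic values $i\le4s$. With failure probability $O\{\epsilon^{-1}(4s/p)^\epsilon\log p\}=o(1)$, the count is at most $\epsilon i$ for every $i\le2s$. Hence
$$|\mathcal C\setminus S_0|\le\epsilon m+o_P(k').$$
Together with $m\le k+|\mathcal C\setminus S_0|$, this proves (a). It also shows that $m<2s$ with probability tending to one in this case.

For (b), we have $\|(z+g)_{S_0}\|^2=o_P(ka^2)$. Put $m_0=\lceil|K|/2\rceil$. All but $o_P(k)$ members of $K$ then satisfy $|\widetilde\beta_j|\ge\max(a/2,t_{m_0})$, so $m\ge m_0$ with probability tending to one.

If $m<2s$, maximality implies that $\mathcal C$ contains every coordinate with $|\widetilde\beta_j|\ge t_m$, and $t_m\le t_{m_0}$. It remains to consider $m=2s$ when $k'/s\to\infty$. Then $a/\ell\to\infty$, so only $o_P(k)$ null coordinates have $|\widetilde\beta_j|\ge a/2$. The largest $2s$ coordinates include all those above $a/2$. ∎

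Under the conditions of Theorem 3, (10) verifies the hypothesis of Lemma 1. Hence $|S_0\setminus\mathcal C|=o_P(k)$ and $m\ell^2=O_P(ka^2)$. Propositions 1 and 3, with (8), give $R=o_P(\sqrt k\,a)$.

By coverage, $G=\{j\in S_0\cap\mathcal C:|x_j|\ge a/2\}$ has $k-o_P(k)$ elements. Proposition 4(c) gives $\sum_{j\in G}\pi_j=k-o_P(k)$. In particular $\lfloor r\rfloor/r\to1$ in probability, so $\mathrm{Power}\to1$. ∎

### A.7 Proof of Theorem 4(a)

We may assume $\alpha\mathcal E(0)>B$, since otherwise $\Pi=0$. Critical sequences satisfy (8).

We first show that the screening bias is negligible. Put $v_j=e_j-\widehat V(\Psi\widehat V)^{-1}\Psi e_j$. Then $Xv_j=Ev_j$. By Proposition 1,
$$\|v_j\|^2=1+O(1/\lambda),\qquad |v_j^\top b_0|+|(b_0)_j|\lesssim\rho/\sqrt\lambda .$$
On part 1, w.h.p. and uniformly in $j$,
$$\frac{\|W_{\cdot j}\|^2}{n_1}\le1+O(\ell),\qquad \frac{\|Ev_j\|^2}{n_1}\le1+O(\ell+1/\lambda),\qquad \frac{W_{\cdot j}^\top Ev_j}{n_1}\ge1-O(\mu+1/\lambda).$$
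The last bound uses the first two constraints in (5). Thus $\|W_{\cdot j}-Ev_j\|^2/n_1\lesssim\mu+1/\lambda$. Also $\langle Ev_j,Eb_0\rangle/n_1=v_j^\top b_0+O(\ell\rho)$. It follows that
$$|g|_\infty^2\lesssim(\mu+1/\lambda)\rho^2\lesssim\epsilon^9\rho^2/s .$$

Lemma 1 now applies with $a=\sqrt{L/n}$. Let $K_+$ be the set of signals with $f(i/k)>1$. Letting $c\downarrow0$ in the lemma gives
$$|\mathcal C\setminus S_0|+|K_+\setminus\mathcal C|=o_P(k).$$
Proposition 3, with $w_0=0$, gives
$$\|x-\beta_{\mathcal C}\|^2=o_P(kL/n),\qquad R^2=\{B+o_P(1)\}\,2kL/n .$$

Restrict the linear program to $\mathcal C\cap K_+$, which can only reduce its value. For this restriction, $\mathcal T(hk)\to\mathcal E(h)/B$ uniformly in $h$, in probability. Indeed, at integer $i$, $R\sqrt{\mathcal T(i)}$ is the distance from the restricted vector to the $i$-sparse vectors, and this distance is 1-Lipschitz.

Fix $r_0<\Pi$. Since $\alpha\mathcal E(0)>B$, there is $h_0>0$ such that the constraints in Proposition 4(b) hold for all $h\le h_0k$, with probability tending to one. For $h\ge h_0$, the limiting constraints at $r_0$ hold with margin at least $h_0(1-r_0/\Pi)$. Therefore $r\ge r_0k$ with probability tending to one. Finally, $|\widehat S\cap S_0|\ge\lfloor r\rfloor-|\mathcal C\setminus S_0|$. ∎

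### A.8 Proof of Theorem 4(b)

Choose $\phi_0$ with $w^2\|\Psi^+\phi_0\|^2=2BkL/n$. Take $k$ disjoint blocks of $p_0=\lfloor p/k\rfloor$ coordinates. Independently for each $i$, put the positive coefficient $f(i/k)\sqrt{2L/n}$ at a uniformly chosen position in block $i$. Set $\phi=\phi_0-\Psi\beta$.

Since $\|V^\top\beta\|=o(\|\beta\|)$ uniformly over positions, every resulting sequence is critical. Moreover,
$$Y=E\beta+H\phi_0+\xi .$$
Probabilities below include the random positions. Since $\mathrm{FD}\ge|\widehat S|-k$, FDP-validity gives $|\widehat S|\le C_1k$ with probability tending to one, for a constant $C_1$.

*Signals below the noise boundary.* Consider a block with $f(i/k)\le1-c$. Let $\varpi_j$ be the posterior probability that $j$ is its signal. Revealing $H$ and the positions in the other blocks can only increase $\mathbb E\sum_j\varpi_j^2$, by Jensen's inequality.

In that enlarged experiment, let $\mathsf l_j$ be the likelihood ratio of position $j$ against the law $\mathbb P_0$ with no signal in the block. Bounding a sum of squared probabilities by their maximum gives, for any $t>0$,
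$$\mathbb E\sum_j\varpi_j^2\le\frac{\mathbb E_0\max_j\mathsf l_j}{p_0}\le\frac t{p_0}+\max_j\mathbb P_j(\mathsf l_j>t).$$
Under $\mathbb P_j$,
$$\log\mathsf l_j=\tfrac12\beta_j^2\|E_{\cdot j}\|^2+\beta_jE_{\cdot j}^\top\xi\le\{(1-c)^2+o_P(1)\}\log p_0 .$$
Taking $t=p_0^{1-c}$ makes the bound $o(1)$, uniformly over these blocks.

By Cauchy–Schwarz, the expected number of their signals selected on the event $|\widehat S|\le C_1k$ is at most $\sqrt{C_1k}\sqrt{o(k)}=o(k)$. Letting $c\downarrow0$ gives
$$|\widehat S\cap(S_0\setminus K_+)|=o_P(k).\tag{16}$$

*Signals above the noise boundary.* Write $D=|\widehat S\cap K_+|$. Fix $h\in[0,u_0]$ and a small $c>0$, and put
$$\vartheta=\frac{1-c}{\max\{1,\mathcal E(h)/B\}} .$$
Form a set $N$ by including each signal in $K_+$ of rank greater than $hk$ independently with probability $\vartheta$. Given the positions, $N$ is independent of the data and of the procedure. Since $f$ is bounded, with probability tending to one,
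$$\|\beta_N\|^2\le(1-c/2)w^2\rho^2,\qquad |\widehat S\cap N|\ge\vartheta(D-hk)-o_P(k).$$

For each $N$ satisfying the first inequality, Theorem 1(b) supplies a parameter in $\mathcal P$ with the same data law, in which all members of $N$ are null. Under that parameter, $\mathrm{FD}\ge|\widehat S\cap N|+|\widehat S\setminus S_0|$. Uniform FDP-validity, $\alpha+c<1$ and (16) therefore imply
$$\vartheta(D-hk)\le(\alpha+c)D+ck+o_P(k).$$
Let $c\downarrow0$. Whenever the denominator is positive,
$$\frac Dk\le\frac{h}{1-\alpha\max\{1,\mathcal E(h)/B\}}+o_P(1).$$
Also $D/k\le u_0+o(1)$. The infimum of these bounds is $\Pi$. With (16), the power averaged over positions is at most $\Pi+o(1)$. For each $n$, choose positions at which the power is no greater than this average. ∎
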